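# Horizon-Free Convergence Tests and Short Certificates for Stochastic Shortest Path Problems with Nonnegative Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration and heuristic search usually solve a stochastic shortest path (SSP) problem by raising a lower bound. When all costs are positive, the Bellman residual shows when to stop. We give a test that needs only nonnegative, bounded costs and finite optimal values. It allows zero-cost cycles and an adversary, so it also covers reachability probabilities, concurrent games and robust models. The test sorts the current values, merges those closer than a threshold, and performs one Bellman update. For a suitable threshold, among at most $n+1$ candidates for $n$ states, it certifies relative error $\epsilon$ once the true error is at most $\epsilon\gamma/(20n)$. Here $\gamma$ is the smallest gap between distinct optimal values. The condition does not otherwise involve the transition probabilities or the horizon.

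For finite action sets and $\tau$-bit rational data, the same argument gives two-sided certificates of $O(\log(n\tau/\epsilon))$ bits per state that can be checked in nearly linear time. By contrast, a conventional monotone upper bound that is accurate within a factor of two can require $\Omega(n)$ bits per state in floating point, and $\Omega(\log^2 n)$ bits in any fixed number format.

## Introduction

In a stochastic shortest path (SSP) problem, an agent whose actions have random outcomes must reach a goal at least expected cost. Value iteration, and heuristic search algorithms such as LAO\* (Hansen and Zilberstein 2001) and LRTDP (Bonet and Geffner 2003), approach the optimal cost from below. The usual practice is to stop when the values barely change, which can leave a large error (Haddad and Monmege 2018). We ask when a lower bound contains enough information to prove its own accuracy.

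Hansen and Abdoulahi (2015) answer this question for positive action costs. If the Bellman residual is below the cheapest action cost, the greedy policy reaches the goal and its cost can be bounded at once. Their argument uses cost to bound the number of steps, so it gives nothing when an action is free. In a reachability problem, almost all actions are free.

One way around this restriction is to iterate a second vector. It may be an upper bound (McMahan, Likhachev, and Gordon 2005; Haddad and Monmege 2018), or a measure of how long the process survives (Hansen 2017; Quatmann and Katoen 2018). Zero-cost cycles then need separate treatment. In games, they are analyzed repeatedly as the iteration proceeds (Křetínský, Meggendorfer, and Weininger 2023; Grobelna, Křetínský, and Weininger 2025).

Another way, and the closest to ours, is optimistic value iteration (Hartmanns and Kaminski 2020). It inflates the lower bound and updates the result until no entry increases. A vector with this property is a monotone upper bound. Such vectors also serve as independently checkable certificates (Chatterjee et al. 2025). However, an accurate inflated vector need not be monotone, and we will see that no monotone upper bound need exist in machine arithmetic.

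We compare the residual at a state with the expected *decrease in value* at that state, as well as with the cost. For nonnegative, bounded costs and finite optimal values, this gives three results.

- A monotone upper bound can be built from a sufficiently accurate vector without consulting the model, and one update verifies it. The accuracy that suffices depends only on the spacing of the optimal values (Theorem 2). In the worst case it is optimal, up to a constant, among constructions that do not consult the model (Theorem 3).
- Heuristic search obtains a convergence test that allows zero-cost actions under the standard SSP assumptions (Theorem 4).
- Problems with finitely many actions and rational data have certificates with logarithmically many bits per state (Theorem 5). Monotone upper bounds cannot match this in any fixed number format (Theorem 6).

Several ingredients are known. An increasing concave function of a supermartingale is a supermartingale, and our construction is a quantitative use of this fact. Theorem 1 is a residual counterpart of the relative perturbation bounds of O'Cinneide (1993) and Solan (2003). Succinct numbers have been used to approximate concurrent games by Frederiksen and Miltersen (2013) and by Asadi and Chatterjee (2026). Asadi and Ibsen-Jensen (2026) obtain a polynomial-time algorithm for these games from bounds whose entries are sums of few powers of two. Thus certificates of polynomial length are not new. Our concern is to certify the output of an arbitrary solver with one update, and to reduce the length to logarithmic per state.

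The test does not make value iteration converge faster, and the spacing of the optimal values can be very small. Our results are theoretical, and we report no experiments.

We first present the test for value iteration, then apply it to heuristic search, and finally study numerical precision.

## SSP problems and value iteration

We use an SSP model in which an adversary may respond to each action. It consists of:

- a set $S$ of $n$ non-goal states, and a finite non-empty set $G$ of goal states at which the process stops;
- a non-empty set $A(i)$ of actions for each $i\in S$, and a non-empty set $B(i,a)$ of responses to each action;
- transition probabilities $P_{ij}^{ab}$, for $j\in S\cup G$; and
- uniformly bounded costs $g_i^{ab}\ge 0$, with infimum $\underline g$.

The problem is *finite* if all action and response sets are finite. It is *ordinary* if, in addition, each action has one response. A *Markov chain* is an ordinary problem with one action per state.

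For a reachability problem, put the target states in $G$ and let the cost be the probability of entering the target in one step. Giving the choices to the adversary turns minimization into maximization. For a concurrent game, let $A(i)$ be the set of mixed actions. For a robust model, let $B(i,a)$ be any uncertainty set.

### Value iteration

A *vector* is a real function on $S\cup G$ that vanishes on $G$, and $\|\cdot\|$ is the maximum norm. The Bellman update is

$$
(TJ)(i)=\inf_{a\in A(i)}\ \sup_{b\in B(i,a)}\Big\{g_i^{ab}+\sum_j P_{ij}^{ab}J(j)\Big\},\qquad i\in S. \tag{1}
$$

For a policy $\mu$, the update $T_\mu$ is obtained by fixing $a=\mu(i)$. The policy is *greedy* for $J$ if $T_\mu J=TJ$. Both updates are monotone and continuous.

Let $J^*=\lim_k T^k0$ and $J_\mu=\lim_k T_\mu^k0$. In an ordinary problem, these are the optimal expected total cost and the expected total cost of $\mu$. **We assume throughout that $J^*$ is finite.** Then $TJ^*=J^*$.

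A vector $U\ge0$ with $TU\le U$ is a *monotone upper bound*. By induction on $k$, every $U\ge0$ satisfies

$$
TU\le U\ \Rightarrow\ J^*\le U,\qquad\quad T_\mu U\le U\ \Rightarrow\ J^*\le J_\mu\le U. \tag{2}
$$

A policy of an ordinary problem is *proper* if it reaches $G$ with probability 1 from every state. The *standard assumptions* are that some policy is proper and that every improper policy has infinite cost at some state. Under them, $T^kJ\to J^*$ for every vector $J$ (Bertsekas and Tsitsiklis 1991). We use these assumptions only where we say so.

### Error bounds

Consider an ordinary problem and a lower bound $J$ with residual $c=\max_{i\in S}(TJ-J)(i)$. Hansen and Abdoulahi (2015) prove that if $0\le c<\underline g$, then a greedy policy $\mu$ is proper and

$$
J_\mu(i)\le \frac{\big((TJ)(i)-c\big)\,\underline g}{\underline g-c}. \tag{3}
$$

This test cannot succeed when $\underline g=0$. Even with unit costs, it requires the residual to be resolved to within one unit, although the values may be exponentially large.

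## New convergence test and bounds

Fix a triple $(i,a,b)$, which we omit from the notation, and write $x^+=\max\{x,0\}$. Define the *rise* and the *fall* of a vector $J$ by

$$
R(J)=g+\sum_jP_{ij}\big(J(j)-J(i)\big)^+,\qquad
F(J)=\sum_jP_{ij}\big(J(i)-J(j)\big)^+ .
$$

Their difference is the residual of the triple:

$$
D(J)=g+\sum_jP_{ij}J(j)-J(i)=R(J)-F(J). \tag{4}
$$

For $J\ge0$, let $0=v_0<v_1<\dots<v_L$ be its distinct values. Its *gaps* are $d_k=v_k-v_{k-1}$. State $i$ has *level* $l$ if $J(i)=v_l$. For $\kappa>0$, the *stretch* of $J$ multiplies the gaps by successive powers of $\kappa$, beginning at the top:

$$
J^{[\kappa]}(i)=\sum_{k=1}^{l}\kappa^{L-k+1}d_k\qquad\text{for $i$ of level $l$}. \tag{5}
$$

It lies between $J$ and $\kappa^LJ$.

**Lemma 1.** *Let $J\ge0$, and let $i\in S$ have level $l$. If $\kappa\ge1$, then every triple at $i$ satisfies*

$$
D(J^{[\kappa]})\le\kappa^{L-l}\big(R(J)-\kappa F(J)\big). \tag{6}
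$$

*If $0<\kappa\le1$, the inequality is reversed.*

*Proof.* Stretching preserves levels. The rise is a nonnegative combination of the cost and the gaps $d_k$ with $k>l$. For $\kappa\ge1$, each of these is multiplied by at most $\kappa^{L-l}$. The fall is a nonnegative combination of the gaps with $k\le l$, and each of these is multiplied by at least $\kappa^{L-l+1}$. Now apply (4). For $\kappa\le1$, both comparisons are reversed. □

Our first theorem bounds the error of any nonnegative vector, whether or not it is admissible.

**Theorem 1.** *Let $J\ge0$ have $L$ distinct positive values, and let $\delta\ge0$ and $0\le\beta<1$.*

1. *Suppose that for every $i\in S$ and every response to $\mu(i)$,*
$$
D(J)\le\beta g+\delta F(J). \tag{7}
$$
*Then $J^*\le J_\mu\le(1+\delta)^LJ/(1-\beta)$. In an ordinary problem under the standard assumptions, $\mu$ is therefore proper.*

2. *Suppose that the problem is finite and each state is given an integer rank. Suppose that for every state $i$ with $J(i)>0$ and every action, some response satisfies*
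$$
F(J)\le(1+\delta)R(J) \tag{8}
$$
*and either has $R(J)>0$ or has a possible successor of smaller rank than $i$. Then $J^*\ge(1+\delta)^{-L}J$.*

*Proof.* 1. Put $\kappa=1+\delta$, and multiply all costs by $1-\beta$. In the resulting problem, (7) says that $R(J)\le\kappa F(J)$. By Lemma 1, $J^{[\kappa]}$ has nonpositive residuals under $\mu$ in that problem. Hence $U=J^{[\kappa]}/(1-\beta)$ satisfies $T_\mu U\le U$ in the original problem, and (2) applies.

2. Take $0<\kappa<1/(1+\delta)$ and $V=J^{[\kappa]}$. By Lemma 1, a triple that satisfies (8) has $D(V)\ge0$, strictly so if $R(J)>0$.

Suppose that $M=\max_j(V-J^*)(j)$ is positive. Among the states attaining the maximum, choose $i$ of least rank. Then $J(i)>0$. Take an action that is greedy for $J^*$ at $i$, and the response supplied by the hypothesis. This triple has $D(J^*)\le0\le D(V)$, whereas

$$
D(V)-D(J^*)=\sum_jP_{ij}\big((V-J^*)(j)-M\big)\le0 .
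$$

So $D(V)=0$, and every possible successor attains $M$. The first fact forces $R(J)=0$. The hypothesis then gives a successor of smaller rank, contradicting the choice of $i$.

Thus $J^*\ge V\ge\kappa^LJ$. Let $\kappa$ increase to $1/(1+\delta)$. □

The bound (3) is the case $\delta=0$ and $\beta=c/\underline g$ of the first part, followed by one application of $T_\mu$ to $U$. The case $\beta=0$ places no lower bound on the costs. The ranks in the second part are needed only when some costs are zero. Their use to exclude spurious fixed points follows Chatterjee et al. (2025).

One obstacle remains before (7) can serve as a convergence test. If a zero-cost state has the same optimal value as all of its successors, its rise and fall both tend to zero, and their ratio need not approach 1. We therefore merge nearly equal values before stretching.

```
Algorithm 1: TEST(J, θ, ε), for J ≥ 0, θ ≥ 0 and 0 < ε ≤ 1

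  Sort the values of J, including the goal value 0
  Cut the list into blocks wherever neighbors differ by more than θ
  for each state i do
      K(i) ← the smallest value in the block that contains J(i)
  L ← the number of distinct positive values of K
  κ ← 1 + ε / (2 max{L, 1})
  U ← the stretch K^[κ] of Equation (5)
  if TU ≤ U then accept else reject
```

Only the last line uses the model, and it does so through a single Bellman update.

Let $L^*$ be the number of distinct positive values of $J^*$. If $L^*\ge1$, let $\gamma$ be the smallest gap of $J^*$. For a triple, let $p$ be the probability of moving to a state whose optimal value differs from $J^*(i)$. Call $\sigma>0$ a *resolution* of the problem if every triple satisfies

$$
R(J^*)+F(J^*)\ge\sigma p. \tag{9}
$$

The left side is at least $\underline g+\gamma p$. Hence $\gamma+\underline g$ is always a resolution, however small the transition probabilities are. If $J^*=0$, every $\sigma>0$ is a resolution.

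**Theorem 2.** *Let $J\ge0$, $\theta\ge0$ and $0<\epsilon\le1$. Let $\eta=\|J-J^*\|$, and let $\sigma$ be a resolution.*

1. *If Algorithm 1 accepts, then $J^*\le U\le(1+\epsilon)J$, and every policy $\mu$ that is greedy for $U$ has $J_\mu\le U$. In particular, if $J\le J^*$, then $J_\mu\le(1+\epsilon)J^*$.*

2. *Algorithm 1 accepts under either of the following conditions:*

   *(a) $L^*\ge1$, $\;2\eta\le\theta<\gamma-2\eta$, and $\eta\le\epsilon\sigma/(20L^*)$;*

   *(b) $2\eta\le\theta\le\epsilon\sigma/(30n^2)$.*

*Proof.* 1. We have $K\le J$ and $\kappa^L\le e^{\epsilon/2}\le1+\epsilon$. The rest follows from (2).

2. Two states with the same optimal value have $J$-values within $2\eta\le\theta$ of each other. They lie in one block, so

$$
J^*(i)=J^*(j)\ \Rightarrow\ K(i)=K(j). \tag{10}
$$

Let $\xi=\|K-J^*\|$. Under (a), states with different optimal values have $J$-values more than $\theta$ apart. The blocks are then exactly the level sets of $J^*$, so $L=L^*$ and $\xi\le\eta$. Under (b), a block has diameter at most $n\theta$, so $\xi\le n\theta+\eta\le 3n\theta/2$. In both cases,

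$$
\delta:=\frac{2\xi}{\sigma}\le\frac{\epsilon}{10\max\{L,1\}}=\frac{\kappa-1}{5}. \tag{11}
$$

Fix a triple, and write $R^*=R(J^*)$ and $F^*=F(J^*)$. By (10), a successor with the same optimal value as $i$ contributes nothing to the rise or fall of either $K$ or $J^*$. For any other successor $j$, the differences $K(j)-K(i)$ and $J^*(j)-J^*(i)$ agree within $2\xi$. With (9), this gives

$$
\max\big\{|R(K)-R^*|,\ |F(K)-F^*|\big\}\le2\xi p\le\delta(R^*+F^*). \tag{12}
$$

Put $r=(R^*-F^*)^+$, so that $R^*\le F^*+r$. From (12),

$$
R(K)-\kappa F(K)\le\big(1-\kappa+2\delta(1+\kappa)\big)F^*+\big(1+\delta(1+\kappa)\big)r .
$$

Since $\kappa\le3/2$, (11) makes the first coefficient nonpositive and the second at most 2. Lemma 1 and $\kappa^L\le2$ now give $D(U)\le4r$.

Take the supremum over responses and the infimum over actions. The result is

$$
(TU-U)(i)\le4\big((TJ^*-J^*)(i)\big)^+=0 .\qquad\square
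$$

In particular, once $\eta\le\epsilon\gamma/(20n)$, every $\theta\in[\gamma/10,\gamma/2]$ succeeds. Condition (b) is useful when unrelated states happen to have almost equal values, since then $\sigma$ can be much larger than $\gamma$.

Neither $\gamma$ nor $\sigma$ has to be known. As $\theta$ varies, the merging step has at most $n+1$ outcomes, and all of them can be tried.

For value iteration from zero, a sparse schedule makes the overhead asymptotically negligible. At iteration $t^3$, for $t=1,2,\dots$, try $\theta=2^j$ for all integers $|j|\le t$. Let $\theta_0=\epsilon\sigma/(30n^2)$, and let $k_0$ be the first iteration with error at most $\theta_0/4$. From then on, the power of two in $(\theta_0/2,\theta_0]$ satisfies (b). The procedure therefore stops by iteration $t^3$, where

$$
t=\big\lceil\max\{k_0^{1/3},\ 1+|\log_2\theta_0|\}\big\rceil ,
$$

after only $O(t^2)$ tests.

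A two-state example shows why uniform inflation is not enough. At state 1, the adversary may stay at no cost, or may charge $1/2$ and move to the goal with probability $1/2$, staying otherwise. State 2 has zero cost and moves to state 1 with probability $1/2$, staying otherwise. Then $J^*=(1,1)$.

Every iterate $J=T^k0$ with $k\ge1$ has $J(2)<J(1)$. This inequality is preserved by positive scaling and by $T$, and it implies $(TJ)(2)>J(2)$. So no multiple of an iterate ever becomes a monotone upper bound under repeated application of $T$. Iteration from the upper bound $(2,2)$ makes no progress either. Algorithm 1 with $\theta=1/2$ accepts once the error is at most $\epsilon/20$.

Algorithm 1 chooses $U$ without looking at the model. For methods of this kind, the next theorem shows that the accuracy $\epsilon\gamma/n$ is necessary in the worst case, up to a constant. It also shows that negative costs cannot be allowed.

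**Theorem 3.**

1. *Let $S=\{1,\dots,n\}$, $J(i)=i$ and $0<\eta\le1/2$. Suppose $TU\le U$ in every proper Markov chain with nonnegative costs and $J\le J^*\le J+\eta$. Then $U(1)\ge\big(1+2(n-1)\eta\big)J(1)$.*

2. *Take any vector $J$, any $\eta>0$, and any list of fewer than $n!$ vectors. There is a deterministic acyclic Markov chain, with costs of either sign and $J\le J^*\le J+\eta$, in which no listed vector satisfies $TU\le U$.*

*Proof.* 1. Let 0 be the goal. Given positive numbers $d_1,\dots,d_n$, form the following chain. A state $i<n$ has zero cost. It moves to $i+1$ with probability $d_i/(d_i+d_{i+1})$, and to $i-1$ otherwise. State $n$ moves to $n-1$ at cost $d_n$. The chain is proper, and $J^*(i)=d_1+\dots+d_i$.

With $u_i=U(i)-U(i-1)$, the condition $TU\le U$ says that $u_n\ge d_n$ and $u_i\ge u_{i+1}d_i/d_{i+1}$. Taking $J^*=J$ gives $u_n\ge1$. Raising only $J^*(i)$ by $\eta$, for $i<n$, gives $u_i\ge u_{i+1}(1+\eta)/(1-\eta)$. Hence $U(1)=u_1\ge(1+2\eta)^{n-1}\ge1+2(n-1)\eta$.

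2. By avoiding finitely many hyperplanes, choose a vector $W$ between $J$ and $J+\eta$ such that $U-W$ has distinct entries on $S$ for every listed $U$. For an ordering $i_1,\dots,i_n$ of $S$, let $i_t$ move to $i_{t-1}$ at cost $W(i_t)-W(i_{t-1})$, where $i_0$ is a goal. Then $J^*=W$.

The condition $TU\le U$ requires $U-W$ to be nondecreasing along the ordering. Each listed vector fits at most one of the $n!$ orderings. □

## Heuristic search

A heuristic search algorithm maintains a partial policy $\mu$ rooted at a start state $s_0$. Let $E$ be the set of non-goal states reachable from $s_0$ under $\mu$. The policy is *closed* if it is defined on all of $E$. It then induces a Markov chain on $E\cup G$, and we can run Algorithm 1 on this chain, with $T_\mu$ in place of $T$.

**Theorem 4.** *Consider an ordinary problem with nonnegative costs under the standard assumptions, and let $0<\epsilon\le1$. Let $\mu$ be closed, let $0\le J\le J^*$ on $E$, and let $c=\max_{i\in E}|(T_\mu J-J)(i)|$. Run Algorithm 1 on the induced chain with $\theta=\sqrt c$.*

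1. *If it accepts, then $\mu$ reaches the goal from $s_0$ with probability 1, and $J_\mu(s_0)\le(1+\epsilon)J^*(s_0)$.*

2. *There is a $c_0>0$, depending only on the problem and $\epsilon$, such that it accepts whenever $c\le c_0$.*

*Proof.* Every recurrent class of $\mu$ inside $E$ has positive average cost. Otherwise all of its costs would be zero. Using $\mu$ on the class and a proper policy elsewhere would then give an improper policy with finite cost at every state.

1. By (2), acceptance gives $J_\mu\le U\le(1+\epsilon)J\le(1+\epsilon)J^*$ on $E$. As $J_\mu$ is finite, $E$ contains no recurrent class.

2. If $\pi$ is the stationary distribution of a recurrent class in $E$, its average cost equals $\sum_i\pi(i)(T_\mu J-J)(i)\le c$. There are finitely many partial policies. So for small enough $c$ there is no such class, and $\mu$ is proper on $E$.

Summing residuals along trajectories then gives $|J-J_\mu|\le Nc$ on $E$. Here $N$ bounds the expected number of steps of every proper closed policy. The finitely many chains induced by these policies have a common resolution $\sigma>0$. For small enough $c$,

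$$
2Nc\le\sqrt c\le\epsilon\sigma/(30n^2),
$$

and condition (b) of Theorem 2 applies. □

Thus any search algorithm that keeps a nonnegative admissible vector, and can make its residual arbitrarily small on a closed policy, can stop with a guarantee. The test examines only the states in $E$, and no second vector is maintained between tests.

## Numerical precision of bounds

Conditions (7) and (8) compare sums of nonnegative terms up to a relative tolerance. They can be checked in low precision, provided that the gaps are stored instead of the values.

A *gap certificate* lists a level and a rank in $\{0,\dots,n\}$ for each state, together with positive floating-point gaps $d_1,\dots,d_L$. Goal states have level 0 and rank 0. The certificate represents the vector with $J(i)=d_1+\dots+d_l$ for $i$ of level $l$. These sums are never formed exactly.

**Theorem 5.** *Consider a finite problem whose costs and probabilities are rationals of at most $\tau$ bits. Let $m$ be the number of nonzero transition probabilities, and let $0<\epsilon\le1/2$. For some $w=O(\log(n\tau/\epsilon))$, there is a checker that rounds the data to $w$-bit floating-point numbers, performs $O(m+n\log n)$ operations on such numbers, and has the following properties.*

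1. *If it accepts a gap certificate representing $J$, it outputs a policy $\mu$ with*
$$
J/(1+\epsilon)\le J^*\le J_\mu\le(1+\epsilon)J .
$$

2. *It accepts some gap certificate of $O(w)$ bits per state.*

*Proof.* Let $\rho=e^{\epsilon/(12n)}$.

We first bound the exponents that are needed. If $\nu$ is greedy for $J^*$, then by (2), $J^*$ is the least element of the polyhedron $\{U\ge0:T_\nu U\le U\}$. It is therefore a vertex. By Cramer's rule, its entries are rationals of $\mathrm{poly}(n,\tau)$ bits. The gaps of $J^*$ thus have exponents of $O(\log(2n\tau))$ bits.

The checker builds a balanced binary tree over the gaps. At each node it stores the suffix sums of the left half and the prefix sums of the right half. This takes $O(n\log n)$ additions. Every nonzero difference $|J(i)-J(j)|$ is then a single gap or the sum of two stored numbers.

All rises and falls can now be computed with $O(m)$ additions and multiplications of nonnegative numbers. Each term undergoes $O(n)$ roundings. Significands of $O(\log(n/\epsilon))$ bits therefore give every rise and fall within a factor $\rho$, even after one further multiplication. We take the exponent range large enough to exclude overflow and underflow, so positivity is decided exactly.

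Fix a representable constant $\lambda\in[\rho^3,\rho^4]$. Using computed values, the checker verifies two conditions:

- each state has an action $\mu(i)$ all of whose responses satisfy $R\le\lambda F$;
- the hypothesis of Theorem 1(2) holds, with $F\le\lambda R$ in place of (8).

A comparison succeeds whenever the exact inequality holds with factor $\rho$. If it succeeds, the exact inequality holds with factor $\rho^6$. Since $\rho^{6n}\le1+\epsilon$, the first claim follows from Theorem 1.

For the second claim, use the levels of $J^*$, and round each of its gaps down by a factor of at most $\rho$. Every rise and fall decreases by a factor of at most $\rho$. Hence $R^*\le F^*$ implies $R(J)\le\rho F(J)$, and $F^*\le R^*$ implies $F(J)\le\rho R(J)$. Also $R(J)>0$ exactly when $R^*>0$. The policy $\nu$ therefore passes the first check.

It remains to supply ranks. Give rank 0 to the states with $J^*(i)=0$. Then repeatedly give the next rank to an unranked state at which every action has a response with $F^*\le R^*$ and with either $R^*>0$ or a possible successor that is already ranked.

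Suppose that a non-empty set $Z$ is never ranked. Each state of $Z$ has an action for which every response either has $R^*<F^*$, or has $R^*=0$ and all of its successors in $Z$. Subtract a small $t>0$ from $J^*$ on $Z$. Under these actions, residuals of the first kind stay negative. Those of the second kind are unchanged and nonpositive. Residuals outside $Z$ do not increase.

The result is a monotone upper bound that is smaller than $J^*$ on $Z$, contradicting (2). So every state is ranked, and the second check is passed. □

The theorem covers minimal and maximal reachability probabilities, and turn-based stochastic games, with no assumption about cycles. We next show that certificates made of state values cannot be this short, even for unit-cost Markov chains.

**Theorem 6.**

1. *There is an $n$-state Markov chain with unit costs and nonzero probabilities in $\{1/3,2/3\}$ such that every vector with $TJ-J<1$ on $S$ occupies $\Omega(n^2)$ bits, whether written in binary floating point or as fractions. For $n\ge54$, no such vector consists of IEEE double-precision numbers.*

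2. *Let $X$ be a set of reals. Suppose that every proper Markov chain with at most $n$ non-goal states, unit costs, and nonzero probabilities in $\{1/3,2/3,1\}$ has a monotone upper bound $U\le2J^*$ with entries in $X$. Then*
$$
\log_2|X|\ge\big(\tfrac14-o(1)\big)(\log_2n)^2 .
$$

The first part applies to every monotone upper bound, and to every vector that passes the test leading to (3). The induction in the second part adapts the lower bound for universal trees (Czerwiński et al. 2019) to sets of real numbers.

*Proof.* 1. Let 0 be the goal. State $i$ moves to $i-1$ with probability $1/3$, and to $\min\{i+1,n\}$ otherwise. With $u_i=J(i)-J(i-1)$, the hypothesis says that $u_n>0$ and $u_i>2u_{i+1}$. Thus for $i\ge2$,

$$
0<\frac{J(i)-J(i-1)}{J(i)}<2^{-(i-1)} .
$$

Distinct positive numbers with $b$-bit significands have relative difference at least $2^{-b}$. For fractions with $b$-bit numerators and denominators, it is at least $2^{-2b}$. So one of $J(i-1)$ and $J(i)$ needs $\Omega(i)$ bits. Summing over disjoint pairs gives $\Omega(n^2)$. For double precision, take $b=53$ and $i=54$.

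2. Assume $n\ge128$. Let $r$ be the largest integer with $32\cdot4^r\le n$, and let $M=\lceil\log_2n\rceil$. Define the scales

$$
\lambda_t=2^M\cdot256^{\,2^r-t+1},\qquad 0\le t\le2^r .
$$

Call a set of reals *$(s,h)$-rich* if, for every word $t_1\dots t_k$ over $\{1,\dots,h\}$ with $0\le k<2^s$, it contains points $y_0<\dots<y_k$ with

$$
\lambda_{t_j}\le y_j-y_{j-1}\le42(\lambda_{t_j}+\lambda_h),\qquad 1\le j\le k. \tag{13}
$$

We show that $X$ is $(r,2^r)$-rich, and then that rich sets are large.

*The set $X$ is rich.* Given a word, replace each letter $t$ by the segment

$$
2^M,\ 2^{M+1},\ \dots,\ \lambda_t,\ \dots,\ 2^{M+1},
$$

which doubles up to $\lambda_t$ and then halves. The segment has at most $16\cdot2^r$ terms, and its sum lies in $[\lambda_t,3\lambda_t]$. After the last segment, append $2^M,2^{M-1},\dots,1$.

Call the whole sequence $z_1,\dots,z_N$. Then $N\le16\cdot4^r+M+1\le n$, and $\sum_{i<N}1/z_i\le n2^{-M}+1\le2$.

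Form a unit-cost chain with goal 0. A state $i<N$ moves to $i-1$ with probability $q_i=z_{i+1}/(z_i+z_{i+1})\in\{1/3,2/3\}$, and to $i+1$ otherwise. State $N$ moves to $N-1$. With $u_i=U(i)-U(i-1)$, the condition $TU\le U$ reads

$$
\frac{u_N}{z_N}\ge1,\qquad \frac{u_i}{z_i}\ge\frac{u_{i+1}}{z_{i+1}}+\frac1{q_iz_i}. \tag{14}
$$

For $J^*$ these are equalities, so $J^*(1)\le7z_1$. If $U\le2J^*$, then $u_1\le14z_1$, and (14) gives $z_i\le u_i\le14z_i$ for every $i$. The values of $U$ at the goal and at the ends of the segments therefore satisfy (13).

*Rich sets are large.* Let $f(s,h)=\sum_{j\le s}\binom hj$. We show by induction on $h$ that an $(s,h)$-rich set $Y$ contains $f(s,h)$ points at pairwise distance at least $\lambda_h/2$. If $s=0$ or $h=0$, the empty word supplies the one point required.

Otherwise, $Y$ is also $(s,h-1)$-rich. Let $Y'$ consist of the points $x\in Y$ that have a *partner* $y\in Y$ with $\lambda_h\le y-x\le84\lambda_h$.

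The set $Y'$ is $(s-1,h-1)$-rich. Indeed, given a word $t_1\dots t_k$, realize $h\,t_1\,h\cdots t_k\,h$ in $Y$ and keep the left endpoint of each $h$. The kept points lie in $Y'$. Their $j$th difference is at least $\lambda_{t_j}$ and at most $42(\lambda_{t_j}+3\lambda_h)\le42(\lambda_{t_j}+\lambda_{h-1})$.

By induction there are sets $Q\subseteq Y$ and $Q'\subseteq Y'$, of sizes $f(s,h-1)$ and $f(s-1,h-1)$. Each has pairwise distances at least $\lambda_{h-1}/2=128\lambda_h$.

Take $x\in Q'$ with partner $y$. At most one point of $Q$ lies within $\lambda_h/2$ of the interval $[x,y]$. It cannot be closer than $\lambda_h/2$ to both endpoints. So we can choose an endpoint at distance at least $\lambda_h/2$ from all of $Q$.

Endpoints chosen for different $x$ are at least $(128-84)\lambda_h$ apart. Adding them to $Q$ gives $f(s,h-1)+f(s-1,h-1)=f(s,h)$ points, which completes the induction.

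Consequently $|X|\ge\binom{2^r}{r}\ge(2^r/r)^r$, where $r=\frac12\log_2n-O(1)$. □

For all of these chains, Theorem 5 gives certificates of $O(\log n)$ bits per state at any fixed accuracy. A gap certificate escapes the lower bound because it does not draw its values from a small fixed set.

## Extensions

Algorithm 1 has a mirror image that certifies a lower bound. Under either condition of Theorem 2(2), the vector $V=K^{[1/\kappa]}$ satisfies $V\le TV$.

To see this, note that (12) is symmetric in rise and fall. The calculation that follows it therefore also gives $F(K)-\kappa R(K)\le2(F^*-R^*)^+$. Lemma 1 then gives $D(V)\ge-2(F^*-R^*)^+$. For each action, the infimum of $(F^*-R^*)^+$ over responses is zero, because $TJ^*=J^*$.

Whenever value iteration converges to $J^*$ from every vector, as under the standard assumptions, $V\le TV$ implies $V\le J^*$. Two updates then certify $K/(1+\epsilon)\le J^*\le(1+\epsilon)K$. The input need not be admissible, so it may come from a learned model or an inexact linear solver.

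Two questions remain open. Theorem 3 restricts only constructions that ignore the model, and a few adaptive updates might reduce the dependence on $n$ and $\sigma$. Also, Theorem 5 shows that short certificates exist and are cheap to check, but not that they can be found in nearly linear time.

## Conclusion

Hansen and Abdoulahi showed that a lower bound can certify its own accuracy when every action has positive cost. We have shown that nonnegative costs suffice whenever the optimal values are finite, even with zero-cost cycles and an adversary. The certificate is obtained by merging nearly equal values and stretching the gaps between the rest, and one Bellman update checks it. For finite problems with rational data, storing the gaps also reduces the required precision to logarithmically many bits per state, which no fixed number format achieves for monotone upper bounds.
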